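# Gradient Descent on Convolutional ResNets Attains the Minimax Exponent for Infinite-Dimensional Inputs

Claude

*Autonomous unpublished manuscript*

## Abstract

Convolutional networks can estimate functions of infinitely many variables at dimension-free rates, provided the target has mixed or anisotropic smoothness. The known guarantees concern global minimizers of a non-convex risk over networks tuned to the smoothness. We prove that gradient descent from random initialization attains the minimax exponent in polynomial time. For uniform inputs, one convolutional ResNet does so on every such class whose smoothness is nondecreasing along the input. For inputs with a bounded density, only an upper bound on the smoothness needs to be known. The proof rests on eigenvalue bounds for the kernel of the network that do not depend on the depth or on the number of pixels. We also find the exact rate of a network built only from ReLU layers. On mixed classes it behaves as if the input had dimension four.

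## 1 Introduction

Convolutional neural networks (CNNs) are routinely trained on signals that have more coordinates than there are training examples. To explain this, Okumoto and Suzuki (2022) studied regression on $[0,1]^{\mathbb N}$ with a target that has smoothness $a_i$ in pixel $i$. They showed that CNNs reach the rate $n^{-2\rho/(2\rho+1)}$ up to logarithms, where $\rho$ depends only on the sequence $(a_i)$.

Their estimator is an exact empirical risk minimizer (ERM) over a constrained family of networks chosen according to $(a_i)$. This leaves open whether training a convolutional network achieves these rates. We answer the question for wide residual networks (ResNets), with all layers trained by gradient descent (GD). We establish the following.

1. Eigenvalue bounds for the kernel of a dilated ResNet that hold uniformly over all depths and all sets of active pixels.
2. The rate $n^{-2\rho/(2\rho+1)+o(1)}$ for GD on a GELU ResNet of polynomial size, run for polynomially many steps. The exponent is optimal for every nondecreasing $(a_i)$ with $\rho>0$, with no further growth assumption.
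3. The exact exponent $2\rho/(2\rho+4)$ for an all-ReLU network on mixed classes.
4. Two obstructions. The guarantee fails at large depth if the skip connections are removed. For anisotropic smoothness in an unknown order, no efficient statistical query algorithm has a polynomial rate.

All proofs appear in the Appendix.

## 2 Related Work

Rates for ERM over neural networks under mixed and anisotropic smoothness were obtained in finite dimension by Suzuki (2019), Suzuki and Nitanda (2021) and Yang and Fan (2026). Okumoto and Suzuki (2022) treated infinite dimension, assuming that the $a_i$ grow polynomially, possibly after sorting. Takakura and Suzuki (2023) extended this to Transformers. Nishimura and Suzuki (2024) proved minimax optimality and showed that linear estimators are suboptimal when the important pixels have unknown positions. These works do not analyze a training algorithm. Series methods tailored to a given class are classical (Ingster and Stepanova, 2011; Dũng and Griebel, 2016).

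Convolutional kernels are known to benefit from locality (Favero et al., 2021; Bietti, 2022; Misiakiewicz and Mei, 2022; Cagnetta et al., 2023), and Kohler et al. (2024) bounded the risk of CNNs trained by GD. In these results the target is built from functions of patches, and the guarantee deteriorates with the patch size. We know of no earlier polynomial rate for a trained network on the infinite-dimensional classes.

Geifman et al. (2022) bounded the eigenvalues of convolutional kernels by products over pixels, using the nonnegativity of their Taylor coefficients. Barzilai et al. (2023) extended this to ResNets, and showed that the residual kernel acts as an ensemble of kernels of different depths. Our lower bound uses both ideas. Their constants depend on the depth and the input length, which here must grow with $n$.

We also use the following known tools:

- decreasing branch scales (Hayou et al., 2021);
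- random Fourier features (Rahimi and Recht, 2007);
- training from a zero output layer (Daniely, 2017);
- the branching process behind compositional kernels (Liang and Tran-Bach, 2022);
- the analysis of early stopping (Raskutti et al., 2014; Lin et al., 2020).

## 3 Preliminaries

Pixels are indexed by $i=0,1,2,\ldots$. We observe independent pairs $(x,y)$ with $y=f(x)+\xi$, where $x\sim P$ and $\xi\sim\mathcal N(0,1)$ is independent of $x$. The law $P$ has density at most $B$ with respect to the uniform measure on $[0,1]^{\mathbb N}$. We write $\|\cdot\|_2$, $\|\cdot\|_P$ and $\|\cdot\|_n$ for the uniform, population and empirical $L^2$ norms, and $[g]$ for $g$ clipped to $[-1,1]$.

Constants $c,C>0$ may depend on $B$, on the smoothness class and on the fixed hyperparameters. They never depend on $n$, the depth, the width or $f$.

### 3.1 Smoothness Classes

A frequency $k$ is a finitely supported integer sequence, and $\hat f(k)$ is the coefficient of $e^{2\pi\mathrm i k\cdot x}$ in $f$. Let $s_i$ be the number of binary digits of $|k_i|$, with $s_i=0$ if $k_i=0$. For positive numbers $a_i$, define

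$$
\begin{aligned}
\text{mixed:}&\quad \gamma(k)=\sum_i a_is_i, &&\rho=\min\Big\{\inf_i a_i,\ \liminf_{i\to\infty}\frac{a_i}{\log_2 i}\Big\},\\
\text{anisotropic:}&\quad \gamma(k)=\max_i a_is_i, &&\rho=\Big(\sum_i 1/a_i\Big)^{-1}.
\end{aligned}
$$

The target belongs to

$$
\mathcal F_\gamma=\Big\{f:\ |f|\le1,\ \sum_k4^{\gamma(k)}|\hat f(k)|^2\le1\Big\},
$$

which is the $L^2$ version of the class of Okumoto and Suzuki. We assume $\rho>0$, so $a_i\to\infty$. In the anisotropic case we also assume, except in Proposition 6.5, that $(a_i)$ is nondecreasing. Summability then gives $a_i/i\to\infty$.

### 3.2 Convolutional ResNet

Fix $\beta\ge1$ and $\theta\in(0,1/2]$. Set

$$\omega(j)=(j+1)\log^2(j+e),\qquad \alpha_l^2=\theta\,\omega(l)^{-\beta}.$$

The network has $m$ channels. Its first layer, the *stem*, maps each pixel $x_i$ to $h_{0,i}\in\mathbb R^m$. The channels are initialized independently, in one of two ways.

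- **Fourier stem.** A channel is $\sqrt2\cos(2\pi(qx_i+b))$. Here $b$ is uniform on $[0,1]$, and $q\in\mathbb Z$ has law $\nu(q)\propto\omega(|q|)^{-\beta}$.
- **ReLU stem.** A channel is $\max(0,w_1\cos2\pi x_i+w_2\sin2\pi x_i+w_3)$ with standard Gaussian weights. With this stem we set $\beta=4$.

The stem is followed by $L$ residual blocks with two-tap filters of dilation $d_l$, and by a linear head:

$$
h_{l,i}=\sqrt{1-\alpha_l^2}\;h_{l-1,i}+\frac{\alpha_l}{\sqrt m}V_l\,\sigma\!\left(\frac{W_lh_{l-1,i}+W_l'h_{l-1,i+d_l}}{\sqrt{2m}}\right),\qquad F(x)=\frac{\langle v,h_{L,0}\rangle}{\sqrt m}.
$$

The $m\times m$ matrices are initialized with independent standard Gaussian entries, and $v$ starts at zero. The activation $\sigma$ is ReLU or GELU, scaled to have unit second moment under $\mathcal N(0,1)$. We write $R=1+\sum_{l\le L}d_l$ for the size of the receptive field, and $A=\sum_{l\le L}\alpha_l$.

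We consider three dilation schedules. A schedule is *compatible* with $\gamma$ under the following conditions.

| Dilation | Reach | Mixed | Anisotropic |
|---|---|---|---|
| $d_l=l$ | $L$ | always | always |
| $d_l=2^{l-1}$ | $2^L-1$ | $a_i/(\log i\,\log\log i)\to\infty$ | always |
| $d_l=1$ | $L$ | $a_i/(i\log i)\to\infty$ | $a_i/(i\log i)\to\infty$ |

A depth is *sufficient* if its reach is at least every $i\le n$ with $a_i\le\log_2n$. Reach $n$ is sufficient for all classes. Polylogarithmic reach is sufficient when the $a_i$ grow polynomially.

### 3.3 Training

All parameters are trained by GD with step size $1$ on the loss $\frac12\|F-y\|_n^2$, using $n$ examples. Let $F_t$ be the network after $t$ steps. The estimator $\widehat F$ is the function $[F_t]$ with the smallest squared error on $n$ further examples, among powers of two $t\le n^\beta$.

## 4 The Kernel of the Network

Let $\kappa(z)=\mathbb E[\sigma(G)\sigma(G')]$, where $G,G'$ are standard Gaussians with correlation $z$. Then $\kappa(z)=\sum_jc_jz^j$, where the $c_j$ are the squared Hermite coefficients of $\sigma$ and sum to one (Daniely et al., 2016). Both activations have $c_2>0$.

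Each stem has a stationary kernel $\varphi(u)=\sum_q\nu(q)e^{2\pi\mathrm iqu}$. For the ReLU stem, $\nu(q)\asymp(1+|q|)^{-4}$ (Lemma B.1).

Let $(\tau^du)_i=u_{i+d}$. Define $K_0(u)=\varphi(u_0)$ and

$$
K_l=(1-\alpha_l^2)K_{l-1}+\alpha_l^2\,\kappa(U_l),\qquad U_l=\tfrac12\big(K_{l-1}+K_{l-1}\circ\tau^{d_l}\big).\tag{1}
$$

Kernel GD starts at $f_0=0$ and iterates

$$f_{t+1}=f_t+\frac1n\sum_{j=1}^n\big(y^{(j)}-f_t(x^{(j)})\big)K_L(\cdot-x^{(j)}).$$

**Theorem 4.1.** *There is a constant $C$ such that, for $n\ge2$, $t\ge1$ and $m\ge(ntRe^A)^C$,*

$$\Big|\,\mathbb E\|[F_t]-f\|_P^2-\mathbb E\|[f_t]-f\|_P^2\,\Big|\le C/n.$$

For $\beta\ge2$ the sum $A$ is bounded, so the required width is polynomial in $n$, $t$ and $R$.

## 5 Spectral Bounds

The Fourier coefficients $\lambda_L(k)$ of $K_L$ are its eigenvalues under the uniform measure. By (1), they are nonnegative and sum to one.

### 5.1 A Lower Bound

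A *route* to pixel $i$ is a set of blocks $J_i\subseteq\{1,\ldots,L\}$ with $\sum_{l\in J_i}d_l=i$. All other blocks are crossed through their skip connections.

**Theorem 5.1.** *Let $k$ have support $S$, and choose a route $J_i$ for each $i\in S$. Let $\mathcal T=\{J_i\cap[l,\infty):i\in S,\ l\in J_i\}$. Then*

$$\lambda_L(k)\ge c\prod_{i\in S}\nu(k_i)\prod_{J\in\mathcal T}\big(c\,\alpha^2_{\min J}\big).$$

Unused blocks cost only a constant factor, and a part shared by several routes is counted once. Choosing the routes well gives a comparison with every smoothness class.

**Corollary 5.2.** *Let the schedule be compatible with $\gamma$, and let $\delta>0$. Every $k$ supported within the reach satisfies*

$$\lambda_L(k)\ge c_\delta\,2^{-(\beta/\rho+\delta)\gamma(k)}.$$

*Suppose in addition that*

$$\gamma\text{ is mixed},\quad a_i/\log i\to\infty,\quad\text{and }\min_ia_i\text{ is attained exactly once}.\tag{2}$$

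*Then $\lambda_L(k)\ge c\,2^{-\beta\gamma(k)/\rho}(1+\gamma(k))^{-2\beta}$.*

### 5.2 An Upper Bound

Corollary 5.2 controls the bias of GD. To control its variance, we must show that few eigenvalues are large.

**Theorem 5.3.** *For GELU blocks and the Fourier stem, there is $\theta_0(\beta)>0$ such that $\theta\le\theta_0(\beta)$ implies*

$$\sup_L\sum_k\lambda_L(k)^{1/\beta}<\infty.$$

## 6 Rates of Convergence

### 6.1 Minimax Optimality

**Theorem 6.1.** *Let the schedule be compatible with $\gamma$, let the depth be sufficient, and let $m\ge(nRe^A)^C$ for a large enough constant $C$. Assume that $P$ is uniform or that $\rho\le\beta/2$.*

1. *For GELU blocks, the Fourier stem and $\theta\le\theta_0(\beta)$,*
$$\sup_{f\in\mathcal F_\gamma}\mathbb E\|\widehat F-f\|_P^2\le n^{-\frac{2\rho}{2\rho+1}+o(1)}.$$
*Under (2), the bound improves to $C\,(\log^3n/n)^{2\rho/(2\rho+1)}$.*
2. *For ReLU blocks and either stem,*
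$$\sup_{f\in\mathcal F_\gamma}\mathbb E\|\widehat F-f\|_P^2\le n^{-\frac{2\rho}{2\rho+\beta}+o(1)}.$$

For example, take the GELU network with $\beta=2$, $d_l=l$ and $L=n$. It is trained in polynomial time, and for uniform inputs it covers all classes at once. It needs neither $(a_i)$ nor the type of smoothness. For a general bounded density, any $\beta\ge\max(2,2\rho)$ works.

ReLU blocks also reach the exponent $2\rho/(2\rho+1)$ when they follow a Fourier stem with $\beta=1$. In that case $A$ grows with $L$, and our width bound need not be polynomial.

The next theorem shows that the exponent cannot be improved. Its proof is a standard hypercube argument, which we include to cover slowly growing sequences.

**Theorem 6.2.** *Let $(a_i)$ be nondecreasing, let $P$ be uniform, and let $\delta>0$. For infinitely many $n$, every estimator has risk at least $n^{-2\rho/(2\rho+1)-\delta}$ on some $f\in\mathcal F_\gamma$.*

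### 6.2 The All-ReLU Network

With ReLU in both the stem and the blocks, Theorem 6.1 gives the exponent $2\rho/(2\rho+4)$. This is the true exponent of the infinitely wide network.

**Theorem 6.3.** *Use the ReLU stem and ReLU blocks, with a compatible schedule and a sufficient depth. Let $P$ be uniform and let $\gamma$ be mixed with $\rho=a_0$. Then*

$$\inf_{t\ge1}\ \sup_{f\in\mathcal F_\gamma}\mathbb E\|f_t-f\|_2^2=n^{-\frac{2\rho}{2\rho+4}+o(1)}.$$

After $t$ steps the network resolves about $t^{1/4}$ frequencies of a single pixel. The kinks of the ReLU blocks meanwhile make it fit noise in $t^{1-o(1)}$ directions.

### 6.3 Obstructions

Theorem 6.1 allows arbitrarily large depths. This relies on the skip connections.

**Proposition 6.4.** *Let $d_l=2^{l-1}$, and remove the skip connections by setting every $\alpha_l=1$. Let $P$ be uniform and $f(x)=b\cos2\pi x_0$. Then $\mathbb E\|f_t-f\|_2^2\ge(1-n2^{-L})\|f\|_2^2$ for all $t$.*

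Okumoto and Suzuki also obtain polynomial rates for ERM when $a_i\gtrsim\log i$ and only the sorted sequence grows polynomially. For anisotropic smoothness, this setting contains a sparse parity problem.

Let $r=\lfloor\sqrt{\log_2N}\rfloor$. For $S\subseteq\{1,\ldots,N\}$ of size $r$, put

$$f_S(x)=N^{-1}\cos\Big(2\pi\sum_{i\in S}x_i\Big).$$

This function lies in the anisotropic class with $a_i=\log_2N$ on $S$ and $a_i=\log_2N+(i+2)^2$ elsewhere. Here $\rho\ge1/2$, $a_i\ge\log_2i$, and the sorted sequence grows at least quadratically.

**Proposition 6.5.** *Let $P$ be uniform. Suppose an algorithm accesses the data only through expectations of functions $q(x,y)\in[-1,1]$, each answered to within $\eta$. If it attains squared error below $1/(4N^2)$ on every $f_S$, then it makes at least $\eta^2N^{\Omega(\sqrt{\log N})}$ queries.*

## 7 Conclusion

Gradient descent on convolutional ResNets attains the minimax exponent for functions of infinitely many pixels with nondecreasing mixed or anisotropic smoothness. The analysis is in the kernel regime, where the hidden layers move very little, so these rates do not require feature learning.

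Two questions remain. Outside condition (2) we lose a factor $n^{o(1)}$, whereas tuned ERM loses only logarithms for polynomially growing $(a_i)$. Also, ERM can have a better exponent on unordered mixed classes in which a sparse set of pixels makes $\liminf a_i/\log_2i$ smaller than $\inf a_i$. In view of Nishimura and Suzuki (2024), matching it there calls for an analysis beyond the kernel regime.

## References

- Barzilai, Geifman, Galun, Basri (2023). A kernel perspective of skip connections in convolutional networks. *ICLR*.
- Bietti (2022). Approximation and learning with deep convolutional models: a kernel perspective. *ICLR*.
- Blum, Furst, Jackson, Kearns, Mansour, Rudich (1994). Weakly learning DNF and characterizing statistical query learning using Fourier analysis. *STOC*.
- Cagnetta, Favero, Wyart (2023). What can be learnt with wide convolutional neural networks? *ICML*.
- Daniely (2017). SGD learns the conjugate kernel class of the network. *NeurIPS*.
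- Daniely, Frostig, Singer (2016). Toward deeper understanding of neural networks. *NeurIPS*.
- Dũng, Griebel (2016). Hyperbolic cross approximation in infinite dimensions. *J. Complexity*.
- Favero, Cagnetta, Wyart (2021). Locality defeats the curse of dimensionality in convolutional teacher-student scenarios. *NeurIPS*.
- Geifman, Galun, Jacobs, Basri (2022). On the spectral bias of convolutional neural tangent and Gaussian process kernels. *NeurIPS*.
- Györfi, Kohler, Krzyżak, Walk (2002). *A Distribution-Free Theory of Nonparametric Regression*. Springer.
- Hayou, Clerico, He, Deligiannidis, Doucet, Rousseau (2021). Stable ResNet. *AISTATS*.
- Ingster, Stepanova (2011). Estimation and detection of functions from anisotropic Sobolev classes. *Electron. J. Stat.*
- Kohler, Krzyżak, Walter (2024). Analysis of the rate of convergence of an over-parametrized convolutional neural network image classifier learned by gradient descent. Preprint.
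- Li, Zhang, Lin (2023). Kernel interpolation generalizes poorly. arXiv:2303.15809.
- Liang, Tran-Bach (2022). Mehler's formula, branching process, and compositional kernels of deep neural networks. *JASA*.
- Lin, Rudi, Rosasco, Cevher (2020). Optimal rates for spectral algorithms with least-squares regression over Hilbert spaces. *Appl. Comput. Harmon. Anal.*
- Minsker (2017). On some extensions of Bernstein's inequality for self-adjoint operators. *Stat. Probab. Lett.*
- Misiakiewicz, Mei (2022). Learning with convolution and pooling operations in kernel methods. *NeurIPS*.
- Nishimura, Suzuki (2024). Minimax optimality of convolutional neural networks for infinite dimensional input-output problems and separation from kernel methods. *ICLR*.
- Okumoto, Suzuki (2022). Learnability of convolutional neural networks for infinite dimensional input via mixed and anisotropic smoothness. *ICLR*.
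- Rahimi, Recht (2007). Random features for large-scale kernel machines. *NeurIPS*.
- Raskutti, Wainwright, Yu (2014). Early stopping and non-parametric regression. *JMLR*.
- Suzuki (2019). Adaptivity of deep ReLU network for learning in Besov and mixed smooth Besov spaces. *ICLR*.
- Suzuki, Nitanda (2021). Deep learning is adaptive to intrinsic dimensionality of model smoothness in anisotropic Besov space. *NeurIPS*.
- Takakura, Suzuki (2023). Approximation and estimation ability of Transformers for sequence-to-sequence functions with infinite dimensional input. *ICML*.
- Yang, Fan (2026). Approximation and learning of anisotropic and mixed smooth functions by deep ReLU neural networks. arXiv:2605.31152.

# Appendix

## A Finite Width: Proof of Theorem 4.1

Let $w$ collect all parameters except $v$, and let $\Phi_w(x)=h_{L,0}(x)/\sqrt m$. Let $\mathcal X$ consist of the $n$ training inputs and one test input. Put $\epsilon=1/(4n^2t^2)$.

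**The kernel at initialization.** Fix $x,z\in\mathcal X$. Compare the Gram matrix of $h_{l,i}(x)/\sqrt m$ and $h_{l,i}(z)/\sqrt m$ with the matrix that has unit diagonal and off-diagonal entry $K_l(\tau^i(x-z))$. Let $e_l$ be the largest entrywise difference over the at most $R$ positions $i$ that affect the output.

Condition on layer $l-1$, and suppose $e_{l-1}\le1/2$. The pre-activations at position $i$ are Gaussian and independent across channels. Their covariance is the average of the Gram matrices at $i$ and $i+d_l$. Given the activations, the channels of the branch output are again independent centered Gaussians.

The map from a covariance matrix to $\mathbb E[\sigma(G)\sigma(G')]$ is Lipschitz when the variances lie in $[1/2,3/2]$. Indeed, it is Lipschitz in the standard deviations because $\sigma$ is Lipschitz. Its derivative in the correlation is a bounded multiple of $\mathbb E[\sigma'(G)\sigma'(G')]$.

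Apply Chebyshev's inequality to the Gram matrix of the activations, to that of the branch outputs, and to the cross terms with $h_{l-1,i}$. This gives

$$e_l\le(1+C\alpha_l^2)e_{l-1}+C\eta$$

except with probability $CR/(m\eta^2)$. Likewise $e_0\le\eta$. Since $\sum_l\alpha_l^2\le C$ and $L\le R$, we get $e_L\le CR\eta$. Take $\eta=c\epsilon/R$ and a union bound over layers and pairs. For the stated width, with probability at least $1-1/n$,

$$|\langle\Phi_{w_0}(x),\Phi_{w_0}(z)\rangle-K_L(x-z)|\le\epsilon/2\qquad(x,z\in\mathcal X).$$

**Nearby parameters.** With probability at least $1-C/n$, all Gaussian weight matrices have operator norm at most $3\sqrt m$, and $\|y\|_n\le n$. Consider $w$ within Euclidean distance $1$ of $w_0$, and measure each layer by its largest norm over positions.

The stem has norm $O(\sqrt m)$ and is $O(1)$-Lipschitz in its parameters. Block $l$ multiplies norms and perturbations by at most $1+C\alpha_l$. Its derivative in its own weights is at most $C\alpha_l/\sqrt m$ times the norm of its input. With $D=Ce^{CA}$, it follows that

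$$\|\Phi_w(x)\|\le D,\qquad\|\partial_w\Phi_w(x)\|\le D/\sqrt m.$$

For ReLU this holds with any choice of subgradient. For the stated width $2D^2/\sqrt m\le\epsilon/2$. Hence any $w,w'$ in this ball satisfy

$$|\langle\Phi_w(x),\Phi_{w'}(z)\rangle-K_L(x-z)|\le\epsilon\qquad(x,z\in\mathcal X).\tag{3}$$

**Training.** Let $r_s$ be the vector of residuals $y^{(j)}-F_s(x^{(j)})$. We prove by induction on $s\le t$ that

$$\|w_s-w_0\|\le1,\qquad|F_s-f_s|\le1/n\ \text{ on }\mathcal X,\qquad\|r_s\|_n\le2n.$$

Assume these hold before step $s$. The head then has norm at most $2ntD$ up to step $s$. Thus $\|w_s-w_0\|\le4n^2t^2D^2/\sqrt m\le1$. Summing the updates of the head gives

$$F_s(x)=\sum_{s'<s}\frac1n\sum_jr_{s',j}\langle\Phi_{w_{s'}}(x^{(j)}),\Phi_{w_s}(x)\rangle.$$

Let $\tilde f_s$ be the same expression with $K_L$ in place of the inner products. By (3), $|F_s-\tilde f_s|\le2nt\epsilon$ on $\mathcal X$, and the same holds at earlier steps.

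So $\tilde f$ is kernel GD with labels perturbed by at most $2nt\epsilon$ in each step. Since $K_L(0)=1$, a step of kernel GD is nonexpansive in the reproducing kernel norm, and this norm dominates the supremum norm. Therefore $|\tilde f_s-f_s|\le2nt^2\epsilon$, and $|F_s-f_s|\le4nt^2\epsilon=1/n$ on $\mathcal X$.

The residuals of kernel GD have norm at most $\|y\|_n$, so $\|r_s\|_n\le2n$. This closes the induction. The theorem follows because clipped squared errors are at most $4$. ∎

## B Spectral Bounds

### B.1 Proof of Theorem 5.1

All terms in the expansion of (1) have nonnegative Fourier coefficients. Keeping only the skip term gives

$$\lambda_l(k)\ge(1-\alpha_l^2)\lambda_{l-1}(k).\tag{4}$$

Suppose $k$ is the sum of $k'$ and of $k''$ moved $d_l$ pixels to the right. Keeping only the cross term of $c_2U_l^2$ gives

$$\lambda_l(k)\ge\tfrac12c_2\alpha_l^2\,\lambda_{l-1}(k')\lambda_{l-1}(k'').\tag{5}$$

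Let $\pi_L=\prod_{l\le L}(1-\alpha_l^2)\ge\pi_\infty>0$, and let $c_*=c_2\nu(0)\pi_\infty/2$. We show by induction on $L$, allowing $S=\emptyset$, that

$$\lambda_L(k)\ge\nu(0)\pi_L\prod_{i\in S}\nu(k_i)\prod_{J\in\mathcal T}\big(c_*\alpha_{\min J}^2\big).$$

For $L=0$ we have $S\subseteq\{0\}$, and the claim is immediate. If no route contains $L$, apply (4).

Otherwise, let $k'$ be the part of $k$ whose routes avoid $L$. Let $k''$ be the remaining part, moved $d_L$ pixels to the left and given the routes $J_i\setminus\{L\}$. Denote their families by $\mathcal T'$ and $\mathcal T''$. Then $\mathcal T$ is the disjoint union

$$\mathcal T=\mathcal T'\ \cup\ \{\{L\}\}\ \cup\ \{J\cup\{L\}:J\in\mathcal T''\}.$$

Apply (5), and then the induction hypothesis to both factors. The extra factor $\frac12c_2\alpha_L^2\nu(0)\pi_{L-1}$ is at least $c_*\alpha_L^2$, which accounts for the member $\{L\}$. ∎

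### B.2 Proof of Corollary 5.2

For $k=0$ the claim is immediate from Theorem 5.1. Otherwise let $r=\max S$. For both stems, Theorem 5.1 gives

$$\log_2\frac1{\lambda_L(k)}\le C+E+\sum_{i\in S}(\beta s_i+2\beta\log_2s_i+C),\tag{6}$$

where $E=\sum_{J\in\mathcal T}\big(\beta\log_2\omega(\min J)+C\big)$. We use three choices of routes.

- **Nested routes** ($d_l=1$). Take $J_i=\{r-i+1,\ldots,r\}$. Then $|\mathcal T|=r$, so $E\le Cr\log(r+2)$.
- **Direct routes** ($d_l=l$). Take $J_i=\{i\}$ for $i\ge1$, and $J_0=\emptyset$. Then $E\le\sum_{i\in S}(\beta\log_2\omega(i)+C)$.
- **Binary routes** ($d_l=l$ or $d_l=2^{l-1}$). Use the blocks whose dilations form the binary expansion of $i$. A member of $\mathcal T$ with smallest dilation $2^j$ is determined by its sum of dilations. This sum is a positive multiple of $2^j$ and is at most $r$. Hence $E\le\sum_jr2^{-j}\,C(j+1)\le Cr$. For $d_l=2^{l-1}$, counting each route separately also gives $E\le C\sum_{i\in S}\log(i+2)\log\log(i+16)$.

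*Mixed case.* For each schedule, these bounds give $E\le\sum_{i\in S}b_i$ with $\limsup b_i/a_i\le\beta/\rho$. The total contribution of pixel $i$ to (6) is at most $s_i(b_i+C)$. Since $a_i\to\infty$, this is at most $(\beta/\rho+\delta)a_is_i$ for all large $i$. Each of the finitely many other pixels contributes at most $(\beta/\rho+\delta)a_is_i+C_\delta$, because $a_i\ge\rho$. Summing over $S$ proves the claim.

Under (2) we have $b_i/a_i\to0$ and $\rho=\min_ia_i$. Large $i$ then contribute at most $\beta a_is_i/\rho$. Each of the finitely many other pixels with $a_i>\rho$ contributes at most $\beta a_is_i/\rho+C$. Only the minimizing pixel retains the term $2\beta\log_2s_i$, which is at most $2\beta\log_2(1+\gamma(k))+C$.

*Anisotropic case.* Here $\sum_is_i\le\gamma(k)/\rho$ and $a_r\le\gamma(k)$. Since $|S|\le r+1$, the right side of (6) is at most

$$(\beta/\rho+\delta/2)\gamma(k)+C_\delta(r+1)+E.$$

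Use nested routes if $d_l=1$, and binary routes otherwise. In both cases the last two terms are $o(a_r)$ as $r\to\infty$. They are therefore at most $\delta\gamma(k)/2+C'_\delta$. ∎

### B.3 Proof of Theorem 5.3

Let $p=1/\beta$ and $N(g)=\sum_k|\hat g(k)|^p$. Since $p\le1$, the functional $N$ is subadditive and submultiplicative. It is shift invariant, and $N(bg)=|b|^pN(g)$. Also $N(\varphi)\le C\sum_j1/\omega(j)<\infty$.

If $j$ integers sum to $q$, one of them has modulus at least $|q|/j$. Since $\nu(q)$ decreases in $|q|$, a union bound gives $\nu^{*j}(q)\le j\,\nu(\lceil|q|/j\rceil)$. Therefore $N(\varphi^j)\le C(j+1)^2$. For $U=\frac12(\varphi(u_0)+\varphi(u_{d_l}))$, the binomial formula then gives

$$N(U^j)\le C(j+1)^5.$$

Fix $\epsilon>0$ with $1+2\epsilon<2^p$. We show by induction that $N(K_l-K_0)\le\epsilon$ for all $l$.

If this holds up to $l-1$, then $N(U_l-U)\le2\epsilon$. Expanding $U_l^j=(U+(U_l-U))^j$ yields

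$$N(U_l^j)\le C(j+1)^5(1+2\epsilon)^j.$$

By Lemma B.1 below, $c_j\le C2^{-j}$. Hence $N(\kappa(U_l))\le\sum_jc_j^pN(U_l^j)\le C$, with a constant independent of $l$ and $\theta$. Equation (1) now gives

$$N(K_l-K_{l-1})\le C\alpha_l^{2p}=C\theta^p/\omega(l).$$

For small $\theta$ these bounds sum to at most $\epsilon$. This closes the induction and gives $N(K_L)\le N(\varphi)+\epsilon$. ∎

**Lemma B.1.** *For GELU, $c_2>0$ and $c_j\le C2^{-j}$. For ReLU, $\sum_jjc_j=1$, $c_j\asymp j^{-5/2}$ for even $j\ge2$, and $c_j=0$ for odd $j\ge3$. The ReLU stem has $\nu(q)\asymp(1+|q|)^{-4}$.*

*Proof.* For GELU, $c_j=(\mathbb E\,\sigma^{(j)}(G))^2/j!$. Also $\sigma''$ is proportional to $\phi-\phi''$, where $\phi$ is the standard normal density. Convolve with $\phi$ and differentiate at zero. This shows that $c_j=0$ for odd $j\ge3$, and that

$$c_{2j+2}\propto4^{-j}\,\frac{((2j-1)!!)^2\,(j+3/2)^2}{(2j+2)!}\le C4^{-j}.$$

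The ReLU coefficients are those of the arc-cosine kernel (Daniely et al., 2016). The ReLU stem has $\varphi(u)=\kappa(\cos^2\pi u)$ with this $\kappa$, so

$$\nu(q)=\sum_jc_j\,4^{-j}\binom{2j}{j+q}.$$

For $j\ge1$, the binomial probability is at most $Cj^{-1/2}e^{-q^2/2j}$. It is at least $cj^{-1/2}$ when $j\ge q^2$. Summing over $j$ gives the claim. ∎

## C Upper Bounds on the Risk

### C.1 Proof of Theorem 6.1

Let $f'$ be the part of $f$ on frequencies that are supported in $[0,n]$ and have $\gamma(k)\le\log_2n$. These frequencies lie within the reach. The remainder satisfies

$$\|f-f'\|_2^2\le n^{-2}+\sup_{i>n}4^{-a_i}\le n^{-2}+n^{-2\rho+o(1)},$$

which is negligible compared with all the claimed rates.

Put $r=\rho/\beta$. By Corollary 5.2,

$$\sum_k|\hat f'(k)|^2\lambda_L(k)^{-2r}\le Q^2,$$

where $Q=n^{o(1)}$ in general and $Q=C\log^{2\rho}n$ under (2).

We apply Lemma C.1 below. In part 1 we take $p=1/\beta$, by Theorem 5.3. In part 2 we take $p=1$, since the eigenvalues sum to one. Choose a power of two $t\asymp(Q^2n/\log n)^{1/(2r+p)}$. For large $n$ it satisfies the hypotheses of the lemma and is at most $n^\beta$. We obtain

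$$\mathbb E\|[f_t]-f\|_P^2\le C\,Q^{\frac{2p}{2r+p}}\Big(\frac{\log n}n\Big)^{\frac{2r}{2r+p}}.$$

This is the claimed bound in each case. Theorem 4.1 transfers it to $[F_t]$.

It remains to account for validation. Condition on the $O(\log n)$ candidates, and let $g=[F_t]$. On the validation sample,

$$\|\widehat F-f\|_n^2\le\|g-f\|_n^2+2\langle\xi,\widehat F-g\rangle_n.$$

The inner product is at most $\|\widehat F-g\|_n/\sqrt n$ times the largest modulus of $O(\log n)$ standard Gaussians. Thus $\mathbb E\|\widehat F-f\|_n^2\le C\|g-f\|_P^2+C\log n/n$. Bernstein's inequality for each bounded candidate gives $\mathbb E\|\widehat F-f\|_P^2\le2\,\mathbb E\|\widehat F-f\|_n^2+C\log n/n$. ∎

### C.2 Early Stopping

We write $\lambda_k=\lambda_L(k)$.

**Lemma C.1.** *Suppose $\sum_k\lambda_k^p\le C$ for some $p\in(0,1]$, and $\sum_k|\hat f'(k)|^2\lambda_k^{-2r}\le Q^2$ for some $r>0$. Let $|f|\le1$, $Q\le t$ and $t^p\le n^{1-c}$. If $P$ is uniform or $r\le1/2$, then for large $n$,*

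$$\mathbb E\|[f_t]-f\|_P^2\le C\Big(Q^2t^{-2r}+\|f-f'\|_2^2+\frac{t^p\log n}n\Big).$$

*For uniform $P$, the same bound holds without clipping.*

The proof uses two published results.

**(a) Operator Bernstein inequality** (Minsker, 2017). Let $z_1,\ldots,z_n$ be i.i.d. vectors in a Hilbert space, with $\|z_j\|^2\le b$ and $\|\mathbb E\,z_j\otimes z_j\|\le1$. Put $\ell=\log((2+b)/\eta)$. With probability at least $1-\eta$, the average of the $z_j\otimes z_j$ is within $C(\sqrt{b\ell/n}+b\ell/n)$ of its mean in operator norm.

**(b) Comparison of norms** (Györfi et al., 2002, Theorems 9.4, 9.5 and 11.2). Fix a linear space of functions of dimension $D$. With probability at least $1-1/n$, all its members $h$ satisfy

$$\|[h]-f\|_P^2\le8\|[h]-f\|_n^2+C(D+1)\log n/n.$$

*Proof of Lemma C.1.* Let $\mathcal H$ be the reproducing kernel Hilbert space, with $\|h\|_{\mathcal H}^2=\sum_k|\hat h(k)|^2/\lambda_k$. Let $K_x=K_L(\cdot-x)$. Let $Z:\mathcal H\to(\mathbb R^n,\|\cdot\|_n)$ be evaluation at the training inputs, and let $\Sigma_n=Z^*Z$. Let $\Sigma$ multiply frequency $k$ by $\lambda_k$, so that $\|h\|_2=\|\Sigma^{1/2}h\|_{\mathcal H}$. Put $M=\Sigma+1/t$ and $M_n=\Sigma_n+1/t$.

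We have $f_t=g(\Sigma_n)Z^*y$, where $g(u)=\sum_{s<t}(1-u)^s$. For $u\in[0,1]$ and fixed $b\ge0$,

$$\frac1{u+1/t}\le g(u)\le\frac2{u+1/t},\qquad ug(u)\le\min(1,tu),\qquad(u+1/t)^b(1-u)^t\le Ct^{-b}.\tag{7}$$

Let $\Lambda=\{k:\lambda_k\ge1/t\}$. Then

$$|\Lambda|+t\sum_{k\notin\Lambda}\lambda_k=\sum_k\min(1,t\lambda_k)\le Ct^p.\tag{8}$$

Let $f^\circ$ be the part of $f'$ on $\Lambda$, and let $e=f-f^\circ$. Then $\|e\|_2\le Qt^{-r}+\|f-f'\|_2$. Identifying $e$ with its vector of sample values,

$$f_t-f^\circ=-(1-\Sigma_n)^tf^\circ+g(\Sigma_n)Z^*e+g(\Sigma_n)Z^*\xi.\tag{9}$$

**Uniform $P$.** Here $\mathbb E\Sigma_n=\Sigma$. For every $x$,

$$\|M^{-1/2}K_x\|_{\mathcal H}^2=\sum_k\frac{\lambda_k}{\lambda_k+1/t}\le Ct^p.$$

By (a), except with probability $1/(nt^2)$,

$$\Delta:=\|M^{-1/2}(\Sigma-\Sigma_n)M^{-1/2}\|\le C\sqrt{t^p\log n/n}\le1/2.$$

The exceptional event depends only on the inputs, and $|f_t|\le t\|y\|_n$. It therefore contributes $O(1/n)$ to the risk. Outside it, $M\preceq2M_n$.

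We bound the three terms of (9) in $\|\cdot\|_2$. By (7), the third has expected squared norm

$$\tfrac1n\operatorname{tr}\big(\Sigma\,g(\Sigma_n)^2\Sigma_n\big)\le\tfrac2n\operatorname{tr}(\Sigma M_n^{-1})\le\tfrac4n\operatorname{tr}(\Sigma M^{-1})\le Ct^p/n.$$

The second has norm at most $\sqrt2\,\|M_n^{1/2}g(\Sigma_n)Z^*\|\,\|e\|_n\le2\|e\|_n$.

For the first, let $j=\lceil r\rceil$ and telescope:

$$f^\circ=\Sigma_n^j\Sigma^{-j}f^\circ+\sum_{i=0}^{j-1}\Sigma_n^i(\Sigma-\Sigma_n)\Sigma^{-1-i}f^\circ.$$

Since the frequencies of $f^\circ$ lie in $\Lambda$,

$$\|\Sigma^{-j}f^\circ\|_{\mathcal H}\le Qt^{j+1/2-r},\qquad\|M^{1/2}\Sigma^{-1-i}f^\circ\|_{\mathcal H}\le\sqrt2\,Q\max(1,t^{1+i-r}).$$

By (7) and $M\preceq2M_n$,

$$\|\Sigma^{1/2}(1-\Sigma_n)^t\Sigma_n^j\|\le Ct^{-j-1/2},\qquad\|\Sigma^{1/2}(1-\Sigma_n)^t\Sigma_n^iM^{1/2}\|\le Ct^{-1-i}.$$

The first term therefore has norm at most $C(Qt^{-r}+\Delta Q/t)\le C(Qt^{-r}+\Delta)$. This proves the bound for $f_t$, and clipping can only reduce the error.

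**Bounded density and $r\le1/2$.** Let

$$X=\|f_t-f^\circ\|_n^2+\|f_t-f^\circ\|_{\mathcal H}^2/t=\|M_n^{1/2}(f_t-f^\circ)\|_{\mathcal H}^2.$$

By (7) and (9),

$$\mathbb EX\le C\Big(\|f^\circ\|_{\mathcal H}^2/t+\|e\|_P^2+\tfrac1n\,\mathbb E\operatorname{tr}\min(1,t\Sigma_n)\Big).$$

The first term is at most $Q^2t^{-2r}$, and the second is at most $B\|e\|_2^2$. For the third, $ZZ^*$ is the sum of a matrix of rank at most $|\Lambda|$ and a positive semidefinite matrix of trace $\sum_{k\notin\Lambda}\lambda_k$. Weyl's inequality and (8) give $\operatorname{tr}\min(1,t\Sigma_n)\le Ct^p$.

Write $f_t=h+h'$, where $h$ is the part on $\Lambda$. Then $\|h'\|_{\mathcal H}^2\le tX$, so $\|h'\|_P^2\le BX$. Apply (a) to the part of $\sqrt{t/B}\,K_x$ outside $\Lambda$, whose squared norm is at most $Ct^p$. This gives $\|h'\|_n^2\le CX$ with probability at least $1-1/n$.

On that event, $\|[h]-f\|_n^2\le C(X+\|e\|_n^2)$. By (b) and (8), with probability at least $1-2/n$,

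$$\|[f_t]-f\|_P^2\le2\|[h]-f\|_P^2+2\|h'\|_P^2\le C\big(X+\|e\|_n^2+t^p\log n/n\big).$$

The clipped squared error is always at most $4$, so taking expectations completes the proof. ∎

## D Lower Bounds

### D.1 Proof of Theorem 6.2

Fix $\rho'>\rho$. For arbitrarily large $T$ we construct a set $\Lambda$ of nonzero frequencies with nonnegative entries, such that $\gamma\le T$ on $\Lambda$ and $D:=|\Lambda|\ge2^{T/\rho'}$. The frequencies involve $V$ pixels and have entries at most $D$, where $V\log(DV)=o(4^T)$.

- In the anisotropic case, take $0\le k_i<2^{\lfloor T/a_i\rfloor}$ for $i<V$. Here $V$ is a constant with $\sum_{i<V}1/a_i>1/\rho'$.
- In the mixed case with $\rho=a_0$, do the same with $V=1$.
- In the remaining mixed case, fix $\rho''\in(\rho,\rho')$ and an integer $j>1/(2\rho)$. Infinitely many $V$ satisfy $a_V\le\rho''\log_2V$. Take all zero-one frequencies with $j$ ones among the first $V$ pixels, and set $T=j\rho''\log_2V$.

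Let $n=\lceil D4^T\rceil$. With independent uniform signs $\zeta_k$, let

$$f=\sqrt{2/n}\sum_{k\in\Lambda}\zeta_k\cos(2\pi k\cdot x).$$

The Fourier constraint of $\mathcal F_\gamma$ holds. Hoeffding's inequality on a grid of mesh $(DV)^{-3}$ gives

$$\sup|f|\le C\sqrt{DV\log(DV)/n}=o(1)$$

with probability $1-o(1)$. So $f\in\mathcal F_\gamma$ with probability $1-o(1)$.

Changing one sign moves the law of the sample by a bounded Kullback–Leibler divergence. By Assouad's argument, the Bayes risk is at least $cD/n$. We may project any estimate onto the convex hull of these functions, after which its loss is at most $4D/n$. Discarding the signs with $f\notin\mathcal F_\gamma$ therefore costs only $o(D/n)$.

The minimax risk is thus at least $c4^{-T}\ge cn^{-2\rho'/(2\rho'+1)}$. Taking $\rho'$ close to $\rho$ proves the theorem. ∎

### D.2 Proof of Theorem 6.3

The upper bound follows from Section C.1 and the unclipped form of Lemma C.1. For the lower bound, fix a small $\delta>0$. Sufficient depths tend to infinity with $n$, so Lemma D.1 below applies.

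Let $G=ZZ^*$, and let $e_k$ be the vector of sample values of $e^{2\pi\mathrm ik\cdot x}$. Then

$$\hat f_t(k)=\lambda_k\langle g(G)y,e_k\rangle_n.$$

*Variance.* As in Li et al. (2023), we use a bound that is monotone in the amount of regularization. Given the inputs, the variance of $\hat f_t(k)$ is $\lambda_k^2\|g(G)e_k\|_n^2/n$. By (7) and Jensen's inequality,

$$\|g(G)e_k\|_n\ge\big(\langle Ge_k,e_k\rangle_n+1/t\big)^{-1}.$$

Moreover, $\mathbb E\langle Ge_k,e_k\rangle_n\le\lambda_k+1/n$. By Jensen's inequality again, each $k$ with $\lambda_k\ge1/\min(t,n)$ contributes at least $1/(9n)$ to the risk. By Lemma D.1, the variance is at least $c_\delta\min(t,n)^{1-\delta}/n$ once $t$ and $n$ exceed a constant.

*Bias.* By Lemma D.1 there is a positive integer $q\le C_\delta t^{1/(4-\delta)}$ such that $k=(q,0,0,\ldots)$ satisfies $t\lambda_k\le1/4$. Let $f=b\cos(2\pi qx_0)$ with $b=(2q)^{-a_0}$. This function belongs to $\mathcal F_\gamma$.

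Given the inputs, the mean of $\hat f_t(k)$ has modulus at most $t\lambda_kb\le b/4$, while $\hat f(k)=b/2$. The squared bias is thus at least $c_\delta t^{-2\rho/(4-\delta)}$.

For every $t$, one of these two bounds is at least $n^{-\rho/(\rho+2)-O(\delta)}$. ∎

**Lemma D.1.** *Use the ReLU stem and ReLU blocks, and let $\delta\in(0,1)$.*

1. *For every integer $D\ge1$, some $q\in[D,2D)$ satisfies $\lambda_L(q,0,0,\ldots)\le C_\delta D^{-4+\delta}$.*
2. *If $L,t\ge C_\delta$, then at least $c_\delta t^{1-\delta}$ frequencies satisfy $\lambda_L(k)\ge1/t$.*

*Proof.* By (1), $\lambda_L$ is the law of the following random frequency. Start with one particle at pixel $0$, and go through $l=L,\ldots,1$. Each particle stays as it is with probability $1-\alpha_l^2$. Otherwise it is replaced by $j\sim(c_j)$ children, each moved by $0$ or $d_l$ with equal probability. At the end, every particle adds an independent draw from $\nu$ to the coordinate it occupies.

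By Lemma B.1, the offspring law has mean one and finite moments of order $b=(3-\delta)/2$. The number of particles is therefore a martingale of mean one.

The von Bahr–Esseen inequality states that $\mathbb E|\sum_iX_i|^b\le2\sum_i\mathbb E|X_i|^b$ for martingale differences and $1\le b\le2$. Applied over the particles, it bounds the $b$th moment of the increment at block $l$ by $C_\delta\alpha_l^2$. Applied over the blocks, it gives $\mathbb EY^b\le C_\delta$ for the final number $Y$ of particles.

The law $\nu$ is symmetric and has a finite moment of order $2b$. The Marcinkiewicz–Zygmund inequality thus gives $\mathbb E|k_0|^{3-\delta}\le C_\delta$. Markov's inequality and averaging over $q\in[D,2D)$ prove part 1.

For part 2, fix a block $l$ and let $V=1+d_1+\cdots+d_l$. The function $U_l$ is the characteristic function of a symmetric law $\mu$ on $\mathbb Z^V$ with finite variance. In all three schedules every $i<V$ is a subset sum of $d_1,\ldots,d_l$. By Theorem 5.1, $\mu$ therefore charges zero and every unit vector.

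The local central limit theorem gives $\mu^{*j}(k)\ge c(l)\,j^{-V/2}$ for large $j$ and $\|k\|\le\sqrt j$. For such $k$ and even $j$, (1) and (4) give

$$\lambda_L(k)\ge\pi_\infty\alpha_l^2c_j\,\mu^{*j}(k)\ge c(l)\,j^{-(V+5)/2}.$$

Thus, for large $t$, at least $c(l)\,t^{V/(V+5)}$ eigenvalues are at least $1/t$. Choose $l$ so that $V/(V+5)\ge1-\delta$. ∎

### D.3 Proof of Proposition 6.4

We use the standard dimension argument for kernel methods. With $\alpha_l=1$, the kernel (1) is invariant under exchanging the two halves of any dyadic block of the receptive field. These exchanges act transitively on its $2^L$ pixels. Hence the risk is the same for all the targets $b\cos2\pi x_i$ with $i<2^L$.

These targets are orthogonal. Also, $f_t$ lies in a space of dimension at most $n$ that depends only on the inputs. The squared norms of the projections of the targets onto this space sum to at most $n\|f\|_2^2$. Averaging over $i$ proves the claim. ∎

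### D.4 Proof of Proposition 6.5

We adapt the parity argument of Blum et al. (1994). The law of $y$ is the same for all $S$. Let $P_0$ be its product with the uniform law of $x$, and let $D_S$ be the density of the data under $f_S$ with respect to $P_0$. Since $D_S\le e^{2|y|+1}$, these densities are uniformly bounded in $L^2(P_0)$.

For fixed $y$, the function $D_S-1$ has mean zero and depends only on $\sum_{i\in S}x_i \bmod 1$. These sums are pairwise independent for distinct sets $S$. Hence the functions $D_S-1$ are orthogonal in $L^2(P_0)$.

Answer every query by its expectation under $P_0$. By Bessel's inequality, each answer is valid for all but $C/\eta^2$ sets $S$. The targets are at mutual distance $1/N$, so the resulting output is accurate for at most one of them. The algorithm therefore needs at least $c\eta^2\big(\binom Nr-1\big)$ queries. ∎
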